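# Optimal Dice Ensembles for Secure Noise Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties that train a model together under differential privacy can sample the required noise inside a secure multiparty computation (MPC). Franzese et al. [1] do this with a *dice ensemble*, a tree of tables that are each read at a uniformly random index. Their main theorem approximates any distribution on $n$ points to error $2^{-\ell}$ with a chain of $\ell$ tables of $2n$ entries. They leave open whether branching trees can do better.

We show that they can, and we determine the optimal error exponent. With the same number and size of tables, the best worst-case error is $(4/27)^{(1\pm o(1))\ell}$ as $n,\ell\to\infty$. More generally, for tables of $m\ge n^{\Omega(1)}$ entries, the optimal number of bits of accuracy per lookup is asymptotic to $h(m/n)$, where $h(\alpha)=(1+\alpha)\log_2(1+\alpha)-\alpha\log_2\alpha$. For error $2^{-\lambda}$ with $\lambda=\omega(\log n)$, the total table size falls from $2n\lambda$ to $(1+o(1))\,n\lambda/\log_2 n$, which is optimal including the constant. We also prove that chains attain neither optimum.

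## 1 Introduction

Differentially private training hides individual records by adding random noise to model updates. When several parties train together, none of them should learn this noise. MPC can keep it secret, but the usual sampling algorithms are expensive to run securely.

Franzese, Fang, Garg, Jha, Papernot, Wang and Dziedzic [1] reduce the task to one operation: reading a table at a secret uniform index, or *rolling a die*. Each face of a die holds an output or refers to the result of another die. In their protocol, communication grows with the number of dice and local work grows with the total number of faces.

Their main result [1, Theorem 2] says that every distribution with support size $n$ has an ensemble of at most $\ell$ dice, each with $2n$ faces, whose error is less than $2^{-\ell}$. The ensemble is a chain in which each die rounds what the previous dice left over. Their definition allows arbitrary trees, and they suggest that this freedom might give better approximations.

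In this work we find out how much better. A die with $m$ faces can carry $\binom{n+m}{n}\approx 2^{n\,h(m/n)}$ different multisets of outputs, or about $h(m/n)$ bits for each of the $n$ target probabilities. We show that a tree can turn almost all of this information into accuracy, for every target distribution.

Table 1: **Comparison with prior work.** All bounds are for the worst distribution on $n$ points. The last two columns are proved here, under the conditions of Theorems 2–5.

| | Chain of [1] | Any chain | Optimal tree |
|---|---|---|---|
| Error, $\ell$ dice of $2n$ faces | $2^{-\ell}$ | $>6^{-\ell}$ | $(4/27)^{(1\pm o(1))\ell}$ |
| Error, $\ell$ dice of $m$ faces | $(n/m)^{\ell}$, by the same proof | | $2^{-(1\pm o(1))\ell h(m/n)}$ |
| Total faces, error $2^{-\lambda}$ | $2n\lambda$ | $>n\lambda/20$ | $(1\pm o(1))\,n\lambda/\log_2 n$ |

**Summary of Contributions.**

- *Fewer lookups.* A die with $2n$ faces yields $\log_2(27/4)\approx2.755$ bits of accuracy asymptotically, up from one bit (Theorem 2). The theorem also covers dice much smaller than the support.
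- *Smaller tables.* The total number of faces shrinks by a factor of $(2-o(1))\log_2 n$ (Theorem 4).
- *Optimality.* Both bounds are tight to first order (Theorems 3 and 4), and both require branching (Theorem 5).

## 2 Background

### 2.1 Sampling with Tables

**Uniform lookups.** Marsaglia [2] writes a distribution as a mixture of uniform tables, one for each digit position of the probabilities. The trees of Knuth and Yao [3] are ensembles of two-faced dice. Like the chain of [1], both use on the order of $n\lambda$ entries in the worst case for error $2^{-\lambda}$. The best approximation by a single die is studied by Reznik [4] and by Saad et al. [5]. We know of no earlier $o(n\lambda)$ bound for dice ensembles, and of no earlier determination of their error exponent.

**Lookups with other operations.** Walker's alias method [6] looks up a threshold and compares it with a random number. It stores about $n(\lambda+\log_2 n)$ bits, and Bringmann and Larsen [7] study more succinct structures. In MPC, Kii et al. [8] add up random table entries, and Meisingseth et al. [9] build on general lookup-table evaluation. Fu and Wang [10] compare distribution-specific circuits with [1]. These samplers lie outside the dice ensemble model, and our lower bounds do not concern them. Since a face takes $\log_2 n+O(1)$ bits, Theorem 4 shows that uniform lookups alone match the storage of the alias method to first order.

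### 2.2 Techniques from Earlier Work

Writing integers as short sums of fixed denominations is the classical postage stamp problem; see [11] for recent work. We choose denominations by the second-moment method of Erdős and Rényi [12] for covering a finite group. Our setting also requires the denominations to be used evenly, because each must fit on one die. Grouping items by the value of a large digit is familiar from Pippenger's work on evaluating powers [13]. The lower bounds are counting arguments in the style of Shannon [14].

## 3 Preliminaries & Notation

Logarithms are to base 2, and $\mathbb N$ contains 0. We fix a set $X$ of $n$ *symbols*. For a vector $v$, we write $|v|$ for its $\ell_1$ norm. Inequalities between vectors are coordinatewise.

### 3.1 Dice Ensembles

**Definition 1** ([1]). A **dice ensemble** $D$ is a rooted tree with a nonempty array, called a *die*, at each vertex. Every entry, or *face*, holds a symbol, the error element $\perp$, or a placeholder for a child. Each child has at least one placeholder on its parent. To sample, choose a uniform face of the root. If it is a placeholder, continue at that child; otherwise output it.

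Rolling every die once, from the leaves up, gives the same distribution [1, Algorithm 2]. So an ensemble costs one uniform lookup per die.

Let $f_D(x)$ be the probability of output $x$. The **error** of $D$ for a distribution $f$ on $X$ is
$$\sum_{x\in X}|f(x)-f_D(x)|.$$
The error is at least $f_D(\perp)$, so it bounds the statistical distance. It equals $f_D(\perp)$ when $f_D\le f$ on $X$.

An **$m$-ensemble** has exactly $m$ faces on every die. A **chain** has at most one child at every vertex.

### 3.2 The Rate Function

Let $h(\alpha)=\log(1+\alpha)+\alpha\log(1+1/\alpha)$, with $h(0)=0$. This function is increasing and concave, with $h(1)=2$ and $h(2)=\log(27/4)$. Directly from the formula,
$$h(\alpha)\le\log\alpha+3\quad(\alpha\ge1),\qquad \log N\le N\,h(1/N)\le\log N+3\quad(N\ge1).\tag{1}$$
The standard entropy estimate for binomial coefficients reads
$$\frac{2^{a\,h(b/a)}}{a+b+1}\le\binom{a+b}{a}\le 2^{a\,h(b/a)}.\tag{2}$$
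Throughout, $\alpha=m/n$ and $N=n/m$.

### 3.3 Smooth Numbers

An integer is *$y$-smooth* if none of its prime factors exceeds $y$. We need the following result only when $m<n^{2/3}$.

**Theorem 1** (Matomäki and Radziwiłł [15, Corollary 1]). *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for all large $x$, the interval $[x,x+C(\varepsilon)\sqrt x]$ contains an $x^{\varepsilon}$-smooth integer.*

## 4 Method

**Section Outline.** Section 4.1 introduces layers, which are small trees that can be stacked. Section 4.2 builds nearly optimal layers when $m$ is comparable to $n$, as it is in [1]. Section 4.3 treats smaller dice. Section 4.4 states the main theorem.

### 4.1 Approximation with Layers

**Definition 2.** A **layer** for $f$ is an $m$-ensemble $D$ with $f_D\le f$ on $X$ in which $\perp$ appears only on the root. Its **leftover** is $f_D(\perp)$.

The first lemma is the recursion of [1], with a layer in place of a single die.

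**Lemma 1.** *Suppose every distribution on $X$ has a layer with at most $B$ dice and leftover at most $\rho$. Then for every $k\ge1$, every $f$ has an $m$-ensemble $D$ with at most $kB$ dice, $f_D\le f$ on $X$, and error at most $\rho^k$.*

*Proof:* We use induction on $k$. Take a layer $E$ for $f$, with leftover $\rho'\le\rho$. If $k=1$ or $\rho'=0$, we are done. Otherwise $f'=(f-f_E)/\rho'$ is a distribution on $X$. Let $D'$ be its ensemble for $k-1$, and turn the $\perp$ faces of $E$ into placeholders for $D'$. The result satisfies $f_D=f_E+\rho'f_{D'}\le f$ on $X$ and $f_D(\perp)\le\rho^k$. □

A single root die can mix many subtrees with almost arbitrary weights.

**Lemma 2.** *Let $E_1,\dots,E_J$ be $m$-ensembles without $\perp$, and let $W_j\ge0$ satisfy $\sum_jW_jf_{E_j}\le f$. With one more die we obtain a layer for $f$ with leftover at most $1-\sum_jW_j+J/m$.*

*Proof:* Note that $\sum_jW_j\le1$. Give a new root $\lfloor mW_j\rfloor$ placeholders for $E_j$, discarding $E_j$ if this number is 0. Write $\perp$ on the other faces. Each weight decreases by less than $1/m$. □

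To **subtract a leaf** from a vector $v\ge0$ is to replace it by $v-wa\ge0$, where $w\ge0$, $a\in\mathbb N^X$ and $|a|=m$. The leaf is the die with $a(x)$ faces labeled $x$. Its weight in Lemma 2 is $W=wm$. So if subtracting $J$ leaves from $f$ leaves mass $\rho$, then $f$ has a layer with at most $J+1$ dice and leftover at most $\rho+J/m$.

**Lemma 3.** *If $v\ge0$ is supported on at most $k$ symbols, we can subtract a leaf so that the remaining mass is $|v|\,k/(m+k)$.*

*Proof:* Assume $v\ne0$ and put $w=|v|/(m+k)$. Then $\sum_x\lfloor v(x)/w\rfloor\ge(m+k)-k=m$. Choose any $a\le\lfloor v/w\rfloor$ with $|a|=m$. □

These lemmas already improve the guarantee of [1] at its benchmark parameters. For $m=2n=2^{16}$, seven leaves and a root have leftover at most $3^{-7}+7\cdot2^{-16}<2^{-10.7}$. Six such layers guarantee error below $2^{-64}$ with 48 dice instead of 64.

### 4.2 Dice Comparable in Size to the Support

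To reach the rate $h(\alpha)$, we fill many leaves jointly. Each leaf receives a denomination, and each probability is written as a sum of denominations. The next lemma provides denominations for which no leaf is overloaded.

In this section $A\ge1$ and $0<\eta<1/20$ are fixed, and $\alpha\in[1/A,A]$. Implicit constants, and the meaning of "large", depend only on $A$ and $\eta$.

**Lemma 4.** *Let $K$ be large and $s=\lfloor(1-4\eta)\alpha K\rfloor$. There are a prime $p$ with*
$$(1-5\eta)Kh(\alpha)\le\log p\le Kh(\alpha),$$
*a vector $g\in\{0,\dots,p-1\}^K$, and a set $Z\subseteq\{0,\dots,p-1\}$ of size at most $\eta K$, with the following property. For every integer $t$ there are $z\in Z$ and a random vector $a\in\mathbb N^K$ such that*
$$|a|=s\ \text{ and }\ z+\langle a,g\rangle\equiv t\pmod p\ \text{ always},\qquad \mathbb E[a_j]\le(1-\eta)\alpha\ \text{ for all }j.$$

*Proof:* Let $\mathcal C=\{a\in\mathbb N^K:|a|=s\}$, which has size $\binom{K+s-1}{s}$. By Bertrand's postulate, choose a prime $p$ between $|\mathcal C|/K^5$ and $2|\mathcal C|/K^5$. By (2),
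$$Kh(s/K)-O(\log K)\le\log p\le Kh(\alpha).$$
For large $K$ we have $s/K\ge(1-4.5\eta)\alpha$, and so $h(s/K)\ge(1-4.5\eta)h(\alpha)$ by concavity. This gives the bounds on $p$, and also $p>s\ge1$. Put $\mu=|\mathcal C|/p\ge K^5/2$.

Distinct $a,a'\in\mathcal C$ are linearly independent modulo $p$. Indeed, both are nonzero, and summing the coordinates of $a\equiv ca'$ gives $c\equiv1$, whence $a=a'$. So for uniformly random $g$, the residues $\langle a,g\rangle$ are uniform and pairwise independent.

For a residue $t$, let $\mathcal C_t=\{a\in\mathcal C:\langle a,g\rangle\equiv t\}$. Call $t$ *good* if
$$|\mathcal C_t|\ge(1-\eta)\mu\qquad\text{and}\qquad\sum_{a\in\mathcal C_t}a_j\le(1+\eta)\frac{s\mu}{K}\quad\text{for all }j.$$
The first quantity has mean $\mu$ and variance at most $\mu$. Each of the sums has mean $s\mu/K$ and variance at most $s^2\mu$. By Chebyshev's inequality, $t$ is bad with probability at most $(1+K^3)/(\eta^2\mu)\le1/K$. Fix a $g$ for which at most $p/K$ residues are bad.

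Now draw $\lfloor\eta K\rfloor$ independent uniform residues to form $Z$. The probability that some $t$ has $t-z$ bad for every $z\in Z$ is at most $pK^{-\lfloor\eta K\rfloor}$. This is below 1, since $\log p=O(K)$. Fix a $Z$ for which no such $t$ exists.

Given $t$, pick $z\in Z$ with $t-z$ good, and let $a$ be uniform in $\mathcal C_{t-z}$. Then
$$\mathbb E[a_j]\le\frac{(1+\eta)(1-4\eta)}{1-\eta}\,\alpha\le(1-\eta)\alpha.\qquad\square$$

Algorithm 1 applies Lemma 4 to one base-$p$ digit at a time, starting with the least significant. It outputs *tokens*, which will become faces. All tokens of a class have the same value.

---
**Algorithm 1** Encode (Writing an Integer as a Sum of Tokens)

**Input:** $t_0\in\mathbb N$; a number of digits $L$; the data of Lemma 4.

**Output:** tokens of total value $t_0$.

1. For $i=0,\dots,L-1$:
   - (a) If $t_i<(s+1)p$, output $t_i$ tokens of class $\mathsf{rest}(i)$ and value $p^i$, and halt.
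   - (b) Obtain $z$ and $a$ for $t_i$ from Lemma 4, using fresh randomness.
   - (c) For each $j$, output $a_j$ tokens of class $\mathsf{main}(i,j)$ and value $g_jp^i$.
   - (d) Output one token of class $\mathsf{shift}(i,z)$ and value $zp^i$.
   - (e) Set $t_{i+1}=(t_i-z-\langle a,g\rangle)/p$.
2. Output $t_L$ tokens of class $\mathsf{rest}(L)$ and value $p^L$.

---

Each $t_{i+1}$ is an integer in $[0,t_i/p]$, because $0\le z+\langle a,g\rangle<(s+1)p$. Steps (c) and (d) output total value $p^it_i-p^{i+1}t_{i+1}$, so the values sum to $t_0$. No token has value above $p^L$.

**Lemma 5.** *For large $n$ there is $B=O(1)$ such that every $f$ has a layer with at most $B$ dice and leftover at most $2^{-(1-11\eta)Bh(\alpha)}$.*

*Proof:* Put $\theta=2^{-h(A)/\eta}/(2A)$. Take a large constant $K$, apply Lemma 4, and set
$$L=pK,\qquad M=KL,\qquad\tau=\frac{\theta}{4AM}.$$
Since $p\le2^{Kh(A)}$, the numbers $L$, $M$ and $1/\tau$ are bounded independently of $n$ and $\alpha$. We take $n$ large after fixing $K$.

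Let $F$ consist of the $\lceil\theta n\rceil$ most likely symbols. Then $|F|\le2\theta n$ and $f(F)\ge|F|/n\ge\theta$. These symbols are held back to complete partly filled dice. We subtract leaves from $f$ in four steps.

*Step 1: shrink the mass outside $F$.* Apply Lemma 3 repeatedly to the restriction of $f$ to $X\setminus F$, until the remaining vector $v$ has $|v|\le\tau$. Each leaf multiplies the mass by at most $A/(A+1)$. So this takes $O(\log M)\le\eta M$ leaves.

*Step 2: encode $v$.* Let $u=\tau/(np^L)$. For each $x\notin F$ independently, run Algorithm 1 on $\lfloor v(x)/u\rfloor$ and label the tokens with $x$. The *weight* of a token is $u$ times its value, which is at most $\tau/n$. Subtracting all token weights from $v$ leaves a nonnegative vector of mass at most $nu\le p^{-L}$.

The size of a main class is a sum of at most $n$ independent variables in $[0,s]$, each with mean at most $(1-\eta)\alpha$. By Chebyshev's inequality, it exceeds $m=\alpha n$ with probability at most $s^2/(\eta^2\alpha^2n)$. For large $n$, we can therefore fix the randomness so that each of the $M$ main classes fits on one die.

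There are at most $L|Z|+L+1$ other classes. They contain at most $nL$ shift tokens and at most $n(s+1)p$ tokens from step 1(a). They also contain at most $n$ tokens from step 2 of the algorithm, because the inputs sum to at most $np^L$ and $t_L\le t_0/p^L$. Pack each class into its own dice, leaving at most one die per class partly filled. As $(s+1)p\le(A+1)L$, these classes use at most
$$L|Z|+L+1+A\bigl(L+(s+1)p+1\bigr)\le\eta M+O(M/K)\le2\eta M$$
dice. Step 2 thus uses at most $(1+2\eta)M\le2M$ dice.

*Step 3: fill the empty faces.* Give each empty face the weight of its class, which is at most $\tau/n\le1/(2n)$. The total weight of the empty faces is at most $2Mm\tau/n\le\theta/2$.

Fill these faces one at a time. Each time, use a symbol of $F$ with remaining mass at least $1/(2n)$, and subtract the weight of the face from it. Such a symbol always exists, because the remaining mass on $F$ never drops below $|F|/n-\theta/2\ge|F|/(2n)$. Every die of Step 2 is now a subtracted leaf.

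*Step 4: shrink the mass on $F$.* Apply Lemma 3 to what remains on $F$, a total of $\lceil\eta M\rceil$ times. Each leaf multiplies the mass by at most $|F|/m\le2\theta A=2^{-h(A)/\eta}$. The final mass is at most $2^{-Mh(A)}\le p^{-L}$.

Including the root from Lemma 2, we have used at most $(1+4\eta)M+2\le B:=(1+5\eta)M$ dice. For large $n$ the leftover is at most $2p^{-L}+B/m\le3p^{-L}$. Finally,
$$L\log p-\log3\ge(1-6\eta)Mh(\alpha)\ge(1-11\eta)Bh(\alpha).\qquad\square$$

### 4.3 Dice Smaller than the Support

When $N=n/m$ is large, (1) sets the goal at about $\log N$ bits of accuracy for every $N$ dice. This allows about one face per symbol. We therefore let the choice of the die that holds a symbol carry the information.

#### 4.3.1 Grouping Symbols by Probability

**Lemma 6.** *Let $m\ge2$, $T\ge1$, $d\in\mathbb N$ and $b=2^dm$. Every $f$ has a layer with at most $1+(2^{d+1}-1)(1+1/T)\,n/b$ dice and leftover at most*
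$$\frac{Tb}{n}+\frac dm+\frac{2n}{bm}.$$

*Proof:* Cut each $f(x)$ into $\lceil nf(x)/T\rceil$ pieces of size at most $T/n$. There are at most $(1+1/T)n$ pieces. Sort their sizes as $y_1\ge y_2\ge\cdots$, and extend the sequence by zeros.

Form consecutive groups of $b$ pieces, and round every piece of group $j$ down to $y_{jb}$. An incomplete group is rounded to zero. Since $y_{jb}\ge y_{jb+1}$, the lost mass is at most
$$b\sum_j\bigl(y_{(j-1)b+1}-y_{jb}\bigr)\le by_1\le Tb/n.$$

For each complete group $j$, let $E_j$ be a complete binary tree of depth $d$. Every internal die gives $\lfloor m/2\rfloor$ faces to one child and $\lceil m/2\rceil$ to the other. The $b$ faces of the leaves carry the symbols of the pieces. Each such face is reached with probability at most $(1+1/m)^d/b$.

Set $W_j=by_{jb}(1+1/m)^{-d}$. Then $\sum_jW_jf_{E_j}\le f$ and $\sum_jW_j\ge1-Tb/n-d/m$. Apply Lemma 2 with $J\le(1+1/T)n/b\le2n/b$. □

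Lemma 6 reaches the optimal rate when $N$ is large and $m\ge n^{2/3}$. For smaller $m$, the root has too few faces to weight its children precisely.

#### 4.3.2 Precise Weights from Small Dice

In a tree, the probability of reaching a die is a product along a single path. In an $m$-ensemble it is therefore an $m$-smooth integer divided by a power of $m$. Theorem 1 shows that such numbers are dense enough, provided we may discard most of the mass.

In this section $\delta,\eta>0$ are fixed, $n$ is large in terms of them, and $n^\delta\le m<n^{2/3}$. Put
$$H=\lceil1/\delta\rceil,\qquad c=10H+1,\qquad R=\lfloor N/\log n\rfloor,\qquad Q=R/2.$$
Then $m^H\ge n$ and $m^{3/8}\le n^{1/4}\le Q\le m^H$.

**Lemma 7.** *For each $y\in[n^{-c},n^{-8H}]$ there is a path of at most $H(c+4)$ dice with $m$ faces that reaches a subtree attached at its end with probability in $[(1-1/n)y,\ y]$, and otherwise outputs $\perp$.*

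*Proof:* Let $k$ be least with $Y:=ym^k\ge n^3$. Then $Y<n^4$ and $8H\le k\le H(c+4)$.

Apply Theorem 1 with $\varepsilon=\delta/4$ and $x=(1-1/n)Y$. We have $x^\varepsilon\le m$ and $C(\varepsilon)\sqrt x\le Y/n$. So there is an $m$-smooth integer $q\in[(1-1/n)Y,\ Y]$.

Write $q$ as a product of as few integers in $[1,m]$ as possible, say $r$ of them. Any two have product above $m$, so $m^{\lfloor r/2\rfloor}\le q<m^{4H}$. Hence $r<8H\le k$. Pad with ones to get $q=q_1\cdots q_k$. Let die $i$ have $q_i$ placeholders for its successor and $\perp$ elsewhere. The end is reached with probability $q/m^k$. □

**Lemma 8.** *For every $v:X\to[0,n^{-c}]$ and integer $I\ge1$, there is an $m$-ensemble $E$ with at most $(1+\eta)IN$ dice such that*
$$0\le v(x)-f_E(x)\le n^{-c}Q^{-I}\qquad\text{for all }x\in X.$$

*Proof:* All unused faces below hold $\perp$. For $1\le k\le m^H$ items, a *selector* is a tree with $H$ levels of dice that returns each item with probability exactly $m^{-H}$. Packing the items $m$ to a die, then those dice $m$ to a parent, and so on, uses
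$$\sum_{j=1}^H\lceil k/m^j\rceil\le k/(m-1)+H$$
dice.

Start with a *spine*, a path of dice numbered from 0, each but the last having one placeholder for the next. Spine die $t$ is reached with probability $m^{-t}$. For $0\le i<I$, we attach *stage* $i$ to one face of spine die $t_i=\lfloor i\log_mQ\rfloor$. Since $3/8\le\log_mQ\le H$, at most three stages share a die, and the spine needs at most $IH$ dice.

Let $\beta_i=n^{-c}Q^{-i}$, and let $v_i$ be $v$ minus the output probabilities of the stages before $i$. We maintain $0\le v_i\le\beta_i$, which holds for $i=0$.

For $r=1,\dots,R$, let $X_r=\{x:\lfloor Rv_i(x)/\beta_i\rfloor=r\}$. Stage $i$ begins with a selector on $R$ items. If $X_r$ is empty, item $r$ is $\perp$. Otherwise item $r$ leads, through the path of Lemma 7 for
$$y=m^{t_i+1+2H}\,r\beta_i/R,$$
to a selector on the symbols of $X_r$. This $y$ is admissible, because $1/m<m^{t_i}Q^{-i}\le1$ gives
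$$n^{-c}\le m^{2H}n^{-c}/R\le y\le n^{2H+1-c}=n^{-8H}.$$

Each $x\in X_r$ thus receives probability between $(1-1/n)\,r\beta_i/R$ and $r\beta_i/R$ from stage $i$. A symbol in no $X_r$ has $v_i(x)<\beta_i/R$ and receives nothing. Therefore
$$0\le v_{i+1}\le\beta_i/R+\beta_i/n\le2\beta_i/R=\beta_{i+1}.$$

The sets $X_r$ are disjoint. So a stage, with its share of the spine, uses at most $n/(m-1)+O_\delta(R)\le(1+\eta)N$ dice. □

### 4.4 The Optimal Rate

Together these constructions give our main result.

**Theorem 2.** *For all $\eta,\delta\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, $m\ge n^\delta$ and $\ell\ge C(1+n/m)$. Then every distribution $f$ on $n$ symbols has a dice ensemble $D$ with at most $\ell$ dice, each with exactly $m$ faces, such that*
$$\sum_{x\in X}|f(x)-f_D(x)|\le2^{-(1-\eta)\,\ell\,h(m/n)}.$$

Appendix A.1 gives the proof. The condition on $\ell$ only asks that the ensemble may use at least a large constant number of dice, and a large constant number of faces per symbol. Taking $m=2n$ gives the direct comparison with [1], which uses $\lambda$ lookups.

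**Corollary 1.** *As $n,\lambda\to\infty$, every distribution on $n$ symbols can be sampled within statistical distance $2^{-\lambda}$ by $(1+o(1))\lambda/\log(27/4)\approx0.363\,\lambda$ uniform lookups in tables of $2n$ entries.*

## 5 Evaluation of Optimality

We now evaluate the constructions against all possible ensembles. A face holding a value outside $X$ can be changed to $\perp$ without affecting the error, so we ignore such faces. Fractions of distributions refer to Lebesgue measure on the simplex. Almost every distribution has support size exactly $n$.

**Lemma 9.** *Let $n\ge2$, and let $\mathcal G$ be a finite set of vectors in $\mathbb R^X$. The fraction of distributions within $\ell_1$ distance $\varepsilon$ of $\mathcal G$ is at most $|\mathcal G|(2\varepsilon)^{n-1}$.*

*Proof:* Drop the last coordinate. The simplex then has volume $1/(n-1)!$, and an $\ell_1$ ball of radius $\varepsilon$ has volume $(2\varepsilon)^{n-1}/(n-1)!$. □

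### 5.1 Number of Lookups

**Theorem 3.** *Under the conditions of Theorem 2, with $C$ large enough, the following holds for all but a $2^{-n}$ fraction of distributions. Every ensemble with at most $\ell$ dice of at most $m$ faces has error greater than $2^{-(1+\eta)\ell h(m/n)}$.*

*Proof:* Write $h=h(\alpha)$. There are at most $4^\ell$ rooted ordered trees with at most $\ell$ vertices. Given the tree, $f_D$ is determined by three pieces of data for each die: its number of placeholders on its parent, its number of $\perp$ faces, and its multiset of symbols. By (2), there are at most $\bigl(4(m+1)^2\,2^{nh}\bigr)^\ell$ vectors $f_D$.

By Lemma 9, the logarithm of the fraction of distributions that have an ensemble with error at most $2^{-(1+\eta)\ell h}$ is at most
$$\ell\bigl(nh+2+2\log(m+1)\bigr)+(n-1)\bigl(1-(1+\eta)\ell h\bigr).\tag{3}$$

If $m\le n$, concavity gives $nh\ge2m$. If $m>n$, then $nh\ge n\log(1+\alpha)$, while $\log(m+1)\le\log n+\log(1+\alpha)$. In both cases $2+2\log(m+1)\le\eta nh/4$ for large $n$. Also $(n-1)(1+\eta)\ge(1+3\eta/4)n$. So (3) is at most $n-\eta n\ell h/2$.

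Since $h\ge2\min(\alpha,1)$, we have $\ell h\ge2C$. Thus (3) is at most $-n$ once $C\ge2/\eta$. □

### 5.2 Total Table Size

Let $S(n,\lambda)$ be the least $S$ such that every distribution on $n$ symbols has an ensemble with at most $S$ faces in total and error at most $2^{-\lambda}$. The dice may have any sizes.

**Theorem 4.** *If $n\to\infty$ and $\lambda/\log n\to\infty$, then $S(n,\lambda)=(1+o(1))\,n\lambda/\log n$.*

*Proof:* For the upper bound, fix $\eta\in(0,1)$. Take $\delta=\eta$, $m=\lceil n^\eta\rceil$ and $\ell=\lceil\lambda/((1-\eta)h(\alpha))\rceil$. By (1), $\ell\ge N\lambda/(\log n+3)$, so Theorem 2 eventually applies. By (1) again, the number of faces is at most
$$\ell m\le m+\frac{n\lambda}{(1-\eta)\log N}=\frac{1+o(1)}{(1-\eta)^2}\cdot\frac{n\lambda}{\log n}.$$
Now let $\eta\to0$.

For the lower bound, order each die so that the placeholders for a child are consecutive, and list the dice breadth first. Record each face as a symbol, $\perp$, "new child" or "same child", with a flag marking the last face of a die. This string over $2n+6$ letters determines the ensemble. So at most $(2n+7)^S$ vectors $f_D$ arise from ensembles with at most $S$ faces. Lemma 9 gives
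$$S(n,\lambda)\ge\frac{(n-1)(\lambda-1)}{\log(2n+7)}.\qquad\square$$

### 5.3 Comparison with Chains

The next theorem shows that the total size in [1] is optimal among chains up to a constant factor. It also shows that chains cannot attain the base $4/27$.

**Theorem 5.**

*(a) For $n\ge10$ and $\lambda\ge20$, some distribution on $n$ symbols has no chain with at most $n\lambda/20$ faces and error at most $2^{-\lambda}$.*

*(b) For large $n$ and $\ell$, some distribution on $n$ symbols has no chain with at most $\ell$ dice of at most $2n$ faces and error at most $6^{-\ell}$.*

*Proof:* Take a chain with error at most $\varepsilon<1$. Let die $t$ be the last one reached with probability above $\varepsilon$. Replace its placeholders by $\perp$ and delete the later dice. The error is now at most $2\varepsilon$.

In this shortened chain, let die $i$ have $m_i$ faces, of which $k_i$ are not placeholders. Then
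$$\prod_{i<t}(1-k_i/m_i)>\varepsilon.\tag{4}$$
Given the numbers $(m_i,k_i)$, die $i$ can be filled in $\binom{n+k_i}{n}$ ways up to order. By Lemma 9, it suffices in each part to show that there are fewer than $(4\varepsilon)^{-(n-1)}$ shortened chains.

(a) Let $\varepsilon=2^{-\lambda}$ and $S=\lfloor n\lambda/20\rfloor$. By (4), $\sum_{i\le t}k_i/m_i\le\lambda\ln2+1\le\lambda$. The Cauchy–Schwarz inequality gives $\sum_i\sqrt{k_i}\le\sqrt{S\lambda}$. Moreover,
$$\binom{n+k}{n}=\sum_j\binom nj\binom kj\le\sum_j\frac{(nk)^j}{j!^2}\le e^{2\sqrt{nk}}.$$
The sequence $(m_i,k_i)$ has at most $4^S$ possibilities. To see this, record for each face whether it is a placeholder and whether it ends its die, and pad to length $S$ with faces that end no die. So the logarithm of the number of shortened chains is at most
$$2S+2(\log e)\sqrt{nS\lambda}<0.75\,n\lambda<(n-1)(\lambda-2).$$

(b) Let $\varepsilon=6^{-\ell}$. Put $x_i=k_i/n$ for $i<t$, and $x_i=0$ for $t\le i\le\ell$. Since $m_i\le2n$, (4) gives $\prod_{i\le\ell}(1-x_i/2)>6^{-\ell}$. By the AM–GM inequality, the mean of the $x_i$ is below $5/3$. By concavity, $\sum_ih(x_i)\le\ell\,h(5/3)$.

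Using (2) and counting die $t$ separately, the logarithm of the number of shortened chains is at most
$$2\ell\log(2n+1)+n\bigl(\ell\,h(5/3)+h(2)\bigr).$$
As $h(5/3)<2.55<2.58<\log6$, this is below $(n-1)(\ell\log6-2)$ for large $n$ and $\ell$. □

## 6 Conclusions

We determined, to first order, how accurately a dice ensemble can approximate an arbitrary distribution. A die with $m$ faces is worth $h(m/n)$ bits of accuracy, and error $2^{-\lambda}$ costs $n\lambda/\log n$ faces. This answers the question about branching raised in [1]: trees achieve a strictly better exponent than chains, and they save a logarithmic factor in size.

**Limitations and Future Work.**

- *Finite Parameters.* The constant $C$ in Theorem 2 is very large. The example after Lemma 3 gives a gain in the worst-case guarantee at realistic sizes, but we do not claim that the optimal rate is reached there. We have not implemented the constructions in MPC.
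- *Very Small Dice.* Theorem 2 assumes $m\ge n^{\delta}$. Whether the same rate holds for every $m\to\infty$ remains open.
- *Structured Noise.* Our lower bounds concern generic distributions. Particular targets, such as the discrete Gaussian, may have smaller ensembles.

## References

[1] O. Franzese, C. Fang, R. Garg, S. Jha, N. Papernot, X. Wang, and A. Dziedzic. Secure noise sampling for differentially private collaborative learning. Cryptology ePrint Archive, Paper 2025/1025, 2025.

[2] G. Marsaglia. Generating discrete random variables in a computer. *Commun. ACM*, 1963.

[3] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, 1976.

[4] Y. A. Reznik. Quantization of discrete probability distributions. arXiv:1008.3597, 2010.

[5] F. A. Saad, C. E. Freer, M. C. Rinard, and V. K. Mansinghka. Optimal approximate sampling from discrete probability distributions. In *POPL*, 2020.

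[6] A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Trans. Math. Software*, 1977.

[7] K. Bringmann and K. G. Larsen. Succinct sampling from discrete distributions. In *STOC*, 2013.

[8] M. Kii, A. Ichikawa, and T. Miura. Lightweight two-party secure sampling protocol for differential privacy. *PoPETs*, 2025.

[9] F. Meisingseth, C. Rechberger, and F. Schmid. Accelerating multiparty noise generation using lookups. Cryptology ePrint Archive, 2025.

[10] Y. Fu and T. Wang. Revisiting continuous noise sampling for multi-party differential privacy. arXiv:2608.27766, 2026.

[11] L. Colisson Palais, J.-G. Dumas, A. Galan, B. Grenet, and A. Maignan. Algorithms for the local and the global postage stamp problem. arXiv:2601.21423, 2026.

[12] P. Erdős and A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 1965.

[13] N. Pippenger. On the evaluation of powers and monomials. *SIAM J. Comput.*, 1980.

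[14] C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell System Tech. J.*, 1949.

[15] K. Matomäki and M. Radziwiłł. Multiplicative functions in short intervals. *Ann. of Math.*, 2016.

## A Supplementary Methods

### A.1 Proof of Main Theorem

We may assume $\eta<1/20$. It suffices to prove Theorem 2 with $12\eta$ in place of $\eta$. Choose $A\ge1/\eta$ so large that
$$\log w-\log(2+1/\eta)\ge(1-\eta)(\log w+3)\qquad\text{for all }w\ge A.\tag{5}$$

**Fact A.** *Suppose every distribution has a layer with at most $B$ dice and leftover at most $2^{-(1-11\eta)Bh(\alpha)}$, and suppose $\ell\ge B/\eta$. Then every distribution has an $m$-ensemble with at most $\ell$ dice and error at most $2^{-(1-12\eta)\ell h(\alpha)}$.*

This is Lemma 1 with $k=\lfloor\ell/B\rfloor\ge(1-\eta)\ell/B$. In the first three cases below, $B=O_\eta(1+N)$, so $\ell\ge B/\eta$ holds when $C$ is large.

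*Case 1: $\alpha>A$.* Use the single die of [1], with $\lfloor mf(x)\rfloor$ faces labeled $x$ and $\perp$ elsewhere. Its leftover is below $1/\alpha$. By (5) and (1), $\log\alpha\ge(1-\eta)h(\alpha)$. Apply Fact A with $B=1$.

*Case 2: $1/A\le\alpha\le A$.* Apply Lemma 5 and Fact A.

*Case 3: $\alpha<1/A$ and $m\ge n^{2/3}$.* Here $N>A$ and $m\ge N^2$. Lemma 6 with $T=1/\eta$ and $d=0$ gives a layer with at most $1+(1+\eta)N\le B:=(1+2\eta)N$ dice. Its leftover is at most
$$\frac1{\eta N}+\frac{2N}{m}\le\rho:=\frac{2+1/\eta}{N}.$$
By (5) and (1),
$$\log(1/\rho)\ge(1-\eta)Nh(\alpha)\ge(1-3\eta)Bh(\alpha).$$
Apply Fact A.

*Case 4: $n^\delta\le m<n^{2/3}$.* We use the notation of Section 4.3.2. We first build a coarse approximation, and then correct it by attaching the ensemble of Lemma 8 to a single face.

Since $N>\sqrt m$, there is an integer $d\in[0,\log n]$ with $\sqrt m\le N/2^d<2\sqrt m$. Lemma 6 with this $d$ and $T=1$ gives layers with at most $1+4N$ dice and leftover at most
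$$\frac{1}{\sqrt m}+\frac{\log n}{m}+\frac{4}{\sqrt m}\le n^{-\delta/3}.$$
Stack $\lceil3(c+2)/\delta\rceil$ of them by Lemma 1. This gives an $m$-ensemble $D_0$ with $f_{D_0}\le f$ on $X$ and error at most $n^{-c-2}$. It has at most $C_1N$ dice, where $C_1$ depends only on $\delta$.

The ensemble $D_0$ has at most $C_1n$ faces, and it outputs a symbol with probability at least $1/2$. So sampling ends at some one face, labeled with a symbol $x^*$, with probability
$$\sigma\ge1/(2C_1n)\ge n^{-2}.$$
Define $v(x^*)=0$, and for $x\ne x^*$ define
$$v(x)=\frac{f(x)-f_{D_0}(x)}{\sigma}\in[0,n^{-c}].$$

Let $E$ be the ensemble of Lemma 8 for this $v$ and
$$I=\left\lfloor\frac{\ell-C_1N}{(1+\eta)N}\right\rfloor\ge(1-2\eta)\frac{\ell}{N}.$$
The inequality holds because $\ell/N\ge C$ and $C$ is large. Replace the chosen face by a placeholder for $E$. Then replace every $\perp$ in $D_0$ and in $E$ by $x^*$. The result $D$ is an $m$-ensemble with at most $\ell$ dice.

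For $x\ne x^*$ we have $f_D(x)=f_{D_0}(x)+\sigma f_E(x)$, and so
$$0\le f(x)-f_D(x)=\sigma\bigl(v(x)-f_E(x)\bigr)\le n^{-c}Q^{-I}.$$
Both $f$ and $f_D$ sum to 1 on $X$, so the discrepancy at $x^*$ equals the sum of the other discrepancies. The error of $D$ is therefore at most $2n^{1-c}Q^{-I}\le Q^{-I}$.

Finally, $N>n^{1/3}$, so for large $n$, (1) gives
$$\log Q\ge\log N-\log\log n-2\ge(1-\eta)(\log N+3)\ge(1-\eta)Nh(\alpha).$$
Hence $Q^{-I}\le2^{-(1-3\eta)\ell h(\alpha)}$, which completes the last case. □
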